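\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\dW}{d_{\mathcal W}}
\newcommand{\rms}[1]{\left\|#1\right\|_{P}}
\newcommand{\lo}{\underline{\ell}}
\newcommand{\up}{\overline{\ell}}

\title{\bf Minimax Wasserstein Transfer Learning\\ from Sources of Any Number and Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
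Regression with distribution-valued responses can be improved by borrowing data from related populations. The guarantee of Zhang, Zhang, Zhou and Zhou (2025) for this problem needs every source to be much larger than the square root of the total sample size, and its rate is not optimal. We determine the minimax rate for any number of sources of any sizes, under moment conditions and without assuming that the regression model is correctly specified. With a fixed number $p$ of covariates, $n_0$ target observations and discrepancy $\psi$, the minimax squared Wasserstein risk is of order $\min(\psi^2,1/n_0)+1/N_+$, where $N_+$ counts the observations in samples of size at least $p+1$. Smaller sources cannot improve the rate, however many there are. For growing $p$, we show that order $p\log p$ observations per source are necessary and sufficient for the pooled rate to hold with dimension-free constants, uniformly in the number of sources. Our estimator weights the periodic orbit of cyclic gradient descent by a determinant, which removes the finite-sample bias of each source exactly.
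\end{abstract}

\section{Introduction}
Transfer learning uses data from related populations to estimate a model for a population that is poorly sampled. In studies of mortality or physical activity, the response to be modeled is a whole probability distribution, and errors are naturally measured in the Wasserstein metric $\dW$. The auxiliary data are often fragmented. They may come from thousands of clinics or districts, each with its own covariate distribution and only a few observations.

\citet{watl} proposed Wasserstein Transfer Learning (WaTL) to estimate the global Fr\'echet regression function $m_G^{(0)}(x)$ of a target population at a point $x\in\mathbb R^p$. Let the target sample have size $n_0$, let $K$ sources have sizes $n_1,\ldots,n_K$ and discrepancy at most $\psi$ from the target at $x$, and put $N=\sum_{k=0}^Kn_k$. Their main result, Theorem~2 of that paper, is
\begin{equation}\label{eq:old}
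\dW^2\big(\widehat m_G^{(0)}(x),m_G^{(0)}(x)\big)=O_p\Big(n_0^{-1/2+\epsilon}\Big(\psi+\frac{\sum_{k=0}^K\sqrt{n_k}}{N}+N^{-1/2}\Big)\Big).
\end{equation}
It assumes fixed $p$, sub-Gaussian covariates, responses with bounded support, and $\min_kn_k\gg\sqrt N$. When all samples have the same size, \eqref{eq:old} shows no gain over the target-only rate $1/n_0$, even if $\psi=0$. Small sources are excluded altogether.

We remove the restriction on the sources and find the optimal rate. For fixed $p$ it is
\begin{equation}\label{eq:new}
\min\Big(\psi^2,\frac1{n_0}\Big)+\frac1{N_+},\qquad N_+=\sum_{k:\,n_k\ge p+1}n_k .
\end{equation}
The size at which a source becomes useful is therefore exactly $p+1$, and it does not grow with $N$ or $K$.

\subsection{Contributions}
Our results are of three kinds.

\textbf{Methodology.} Each sample is reduced to a scalar $W$ and a function $T$ for which $E(T)/E(W)$ equals the population regression fit exactly. The pair is built from the periodic orbit of cyclic gradient descent. The mean of $W$ turns out to be a coupon collector probability, so it is close to one once the sample size is a large multiple of $p\log p$.

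\textbf{Theoretical analysis.} We prove finite-sample bounds with explicit constants for all $K$, all source sizes and all $p$, using moments of order at most four (Theorems~\ref{thm:1} and~\ref{thm:2}). They improve on \eqref{eq:old} under weaker assumptions. For fixed $p$, a change to the weights in the first step of WaTL gives the same rate (Theorem~\ref{thm:4}).

\textbf{Optimality.} We prove a lower bound over all estimators (Theorem~\ref{thm:3}). It establishes \eqref{eq:new}, together with its extension to source-specific discrepancies. It also shows that splitting the data into many sources of size $n>p$ multiplies the minimax risk by a factor of order $\exp\{\Theta(p)\,e^{-\Theta(n/p)}\}$. This gives a second threshold, at order $p\log p$ (Corollary~\ref{cor:1}).

\subsection{Related Work}
\textbf{Transfer learning.} Rates of the form $\min(\psi^2,1/n_0)+1/N$ are known for mean estimation and multi-task learning \citep{duan,blanchard}. \citet[Theorem~2]{chak} obtain the oracle rate for source-specific discrepancies from a collection of local estimators, and study the cost of not knowing the discrepancies. In these formulas every similar source counts with its full sample size. Our contribution is to determine when that is true of regression at a point, where local fits are biased and the other coefficients vary freely between sources, and what replaces it otherwise. The correction step we use is that of \citet{watl}. Its interpretation as a limited translation rule \citep{efron} appears in \citet{duan}.

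\textbf{Combining many small regressions.} Bias limits the number of local estimators that can usefully be averaged \citep{zdw}. Determinant weights remove the bias of least squares \citep{dwh}, and \citet{dm} use them to average inverse Hessians over identically distributed subsamples. This is the closest methodological work, and Theorem~\ref{thm:4} is an application of its idea. Their finite-sample guarantee needs local samples of size at least of order $p^2$. Moreover, for heterogeneous sources the covariance determinants can differ by factors exponential in $p$. Our cyclic construction avoids both difficulties. Periodic orbits of Kaczmarz-type iterations are classical \citep{censor}, but we are not aware of an earlier expectation identity for them. \citet{kahale} debiases stochastic gradient descent by randomization, which needs a data stream rather than a sample of fixed size. One part of our variance calculation follows the standard analysis of iterate averaging \citep{bach,jain}. A comparison between the number of observations per unit and the number of coefficients also arises in correctly specified random coefficient panels \citep{chamberlain,graham}.

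\textbf{Distributional data analysis.} We work with the global Fr\'echet regression of \citet{pm}. Recent developments for a single population include multivariate distributional responses \citep{park} and robust local regression with minimax guarantees \citep{im}.

\section{Preliminaries}
\subsection{Notations}
Let $H=L^2(0,1)$, with norm $\|\cdot\|_2$, and put $d=p+1\ge2$. The Euclidean norm is $\|\cdot\|$, and the same symbol denotes the Hilbert norm on $H^d=\mathbb R^d\otimes H$. Matrices act on $H^d$ through the first factor. For a random element $U$ of a Hilbert space, $\rms{U}=(E\|U\|^2)^{1/2}$. We write $\adj(A)$ for the adjugate of $A$ and $\preceq$ for the positive semidefinite order. The relation $\asymp$ means equality up to constant factors.

\subsection{Wasserstein Space}
Let $\mathcal W$ be the set of distributions on $\mathbb R$ with a finite second moment, and let $F_\mu^{-1}$ be the quantile function of $\mu\in\mathcal W$. Then $\dW(\mu_1,\mu_2)=\|F_{\mu_1}^{-1}-F_{\mu_2}^{-1}\|_2$. The quantile functions form a closed convex subset of $H$. The projection $\Pi$ onto this set is therefore well defined and $1$-Lipschitz.

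\subsection{Fr\'echet Regression}
Let $(X,\nu)$ be a random element of $\mathbb R^p\times\mathcal W$, where $X$ has mean $\theta$ and invertible covariance $\Sigma$. The global Fr\'echet regression function is
\[
m_G(x)=\argmin_{\mu\in\mathcal W}E\{s_G(x)\dW^2(\nu,\mu)\},\qquad s_G(x)=1+(X-\theta)^\T\Sigma^{-1}(x-\theta).
\]
Put $Y=F_\nu^{-1}$, $Z=(1,X^\T)^\T$ and $z=(1,x^\T)^\T$, and define
\[
G=E(ZZ^\T),\qquad B=G^{-1}E(ZY)\in H^d,\qquad \varepsilon=Y-Z^\T B .
\]
Then $E(Z\varepsilon)=0$. We do not assume that $E(\varepsilon\mid X)=0$. Since $s_G(x)=z^\T G^{-1}Z$ has mean one, expanding the square gives
\begin{equation}\label{eq:proj}
F^{-1}_{m_G(x)}=\Pi f,\qquad f=E\{s_G(x)Y\}=z^\T B .
\end{equation}
The point $x$ is fixed throughout, and we suppress it in $f$.

\section{Methodology}
\subsection{Setup}
For $k=0,\ldots,K$ we observe $n_k\ge1$ independent copies of a pair $(X^{(k)},\nu^{(k)})$, and the samples are independent of each other. The index $0$ denotes the target, and we assume $n_0\ge d$. Let $f^{(k)}$ be the function in \eqref{eq:proj} for population $k$. As in \citet{watl}, similarity is imposed at the point $x$ only:
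\begin{equation}\label{eq:sim}
\|f^{(k)}-f^{(0)}\|_2\le\psi_k,\qquad k=1,\ldots,K .
\end{equation}
Put $\psi_0=0$ and $\psi=\max_k\psi_k$. Slopes and covariate distributions may differ between populations, so a single regression on the merged data need not estimate anything close to $f^{(0)}$.

\subsection{Cyclic Wasserstein Transfer Learning}
The algorithm uses the constants $\gamma$ and $\kappa$ of Condition~\ref{con:1} below, through
\[
a=\frac1{2\kappa d},\qquad \eta=\frac a\gamma .
\]
Consider one sample $(Z_t,Y_t)_{t=1}^n$. Its gradient steps are the affine maps
\[
\Phi_t(b)=b+\eta Z_t(Y_t-Z_t^\T b),\qquad b\in H^d .
\]
A full cycle through the sample that ends at observation $t$ has the form
\[
\Phi_t\circ\cdots\circ\Phi_1\circ\Phi_n\circ\cdots\circ\Phi_{t+1}(b)=A^{[t]}b+V^{[t]},
\]
with $A^{[t]}\in\mathbb R^{d\times d}$ and $V^{[t]}\in H^d$. We define
\begin{equation}\label{eq:WT}
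W=\det(I-A^{[n]}),\qquad T=\frac1n\sum_{t=1}^nz^\T\adj(I-A^{[t]})V^{[t]} .
\end{equation}
The identity $\det(I-MM')=\det(I-M'M)$ shows that $W=\det(I-A^{[t]})$ for every $t$. If $W\ne0$, the cyclic iteration has a unique $n$-periodic orbit $b_t=(I-A^{[t]})^{-1}V^{[t]}$, and $T$ is $W$ times the average of the predictions $z^\T b_t$. In that case $(W,T)$ is computed by two passes over the sample and one $d\times d$ linear system.

The weights given to the samples depend only on their sizes. For $0<b\le1/d$ let
\[
\rho(n,b)=\sum_{j=0}^d(-1)^j\binom dj(1-jb)^n .
\]
This is the probability that $n$ independent draws contain all of $d$ coupons, when each draw yields any given coupon with probability $b$ and is blank with probability $1-db$. Define
\[
r(n)=n^{-1/2}+(1+e^{-an/2})^d-1,\qquad \lo(n)=\frac{\rho(n,a)^2}{r(n)^2},\qquad \alpha_k=\frac{\rho(n_k,a)}{r(n_k)^2},
\]
and put $L_0=\lo(n_0)$ and $L=\sum_{k=0}^K\lo(n_k)$. The procedure is given in Algorithm~\ref{alg:1}.

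\begin{algorithm}[htbp]
\caption{Cyclic Wasserstein Transfer Learning}\label{alg:1}
\begin{algorithmic}[1]
\REQUIRE The $K+1$ samples, constants $\gamma$ and $\kappa$, a parameter $\lambda\in(0,\infty]$, and the point $x$.
\ENSURE An estimator $\widehat m$ of $m_G^{(0)}(x)$.
\STATE Aggregation: compute $(W_k,T_k)$ from sample $k$ by \eqref{eq:WT}, and set
\[
\widehat f=\frac{\sum_{k=0}^K\alpha_kT_k}{\max\{\sum_{k=0}^K\alpha_kW_k,\;L\}},\qquad
\widehat f^{(0)}=\frac{\alpha_0T_0}{\max\{\alpha_0W_0,\;L_0\}} .
\]
\STATE Correction: $\widehat f_0=\argmin_{g\in H}\{\|g-\widehat f^{(0)}\|_2^2+\lambda\|g-\widehat f\|_2\}$, with $\widehat f_0=\widehat f$ if $\lambda=\infty$.
\STATE Projection: return the distribution $\widehat m$ with quantile function $\Pi\widehat f_0$.
\end{algorithmic}
\end{algorithm}

Step~1 is the new part. Steps~2 and~3 have the same form as in WaTL.

\subsection{A Variant for Fixed Dimension}\label{sec:variant}
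For fixed $p$, the constants $\gamma$ and $\kappa$ need not be known. Let $\widehat\Sigma_k$ be the empirical covariance of the covariates in sample $k$, with divisor $n_k$. When it is invertible, let $\widetilde f^{(k)}$ be the least squares prediction of $Y$ at $x$ from that sample. WaTL aggregates by $N^{-1}\sum_kn_k\widetilde f^{(k)}$. Following the determinantal averaging of \citet{dm}, we instead replace Step~1 by
\begin{equation}\label{eq:variant}
\widehat f=\frac{\sum_kn_k\det(\widehat\Sigma_k)\widetilde f^{(k)}}{\sum_kn_k\det(\widehat\Sigma_k)},\qquad \widehat f^{(0)}=\widetilde f^{(0)} .
\end{equation}
Samples with singular $\widehat\Sigma_k$ are omitted from the sums, and an undefined estimator is set to zero.

\section{Theory}
We first control the statistics of a single sample, then the estimator, and finally prove a lower bound. All proofs are in Appendix~\ref{app:proof}. Only one condition is needed.

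\begin{condition}\label{con:1}
For constants $\gamma\in(0,1]$, $\kappa\ge1$ and $\sigma>0$, each of the $K+1$ populations satisfies
\[
G\succeq\gamma I,\quad E(\|Z\|^2ZZ^\T)\preceq\kappa d\gamma\,G,\quad E\|Y\|_2^2\le\sigma^2,\quad E(\|\varepsilon\|_2^2ZZ^\T)\preceq\sigma^2G .
\]
\end{condition}

\begin{remark}\label{rem:1}
Moment bounds of this kind are standard for stochastic gradient methods \citep{bach}. They allow heavy-tailed covariates and responses with unbounded support. Condition~1 of \citet{watl} implies them with $\gamma,\kappa,\sigma$ free of $p$; see Appendix~\ref{app:rem}. We have no counterpart of their Condition~2 on the sample sizes.
\end{remark}

The scale of all our bounds is
\[
s^2=\sigma^2(1+\|x\|^2)/\gamma .
\]

\begin{lemma}\label{lem:1}
Under Condition~\ref{con:1}, the statistics \eqref{eq:WT} of a sample of any size $n\ge1$ satisfy
\[
E(T)=E(W)\,f,\qquad \rho(n,a)\le E(W)\le1,
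\]
\[
\rms{W-EW}\le r(n),\qquad \rms{T-ET}\le3s\,r(n).
\]
\end{lemma}

The first identity is exact, so no estimation bias accumulates over the sources. A sample of size $n$ counts as $\lo(n)$ observations in our upper bounds. In the lower bound it counts as
\[
\up(n)=n\,\rho(n,1/d).
\]
The next lemma shows that these two effective sizes have the same form.

\begin{lemma}\label{lem:2}
If $n\le p$, then $\lo(n)=\up(n)=0$. If $n\ge p+1$, then, for a constant $C$ depending only on $\kappa$,
\[
\lo(n)\ge C^{-1}n\exp\big\{-Cd\,e^{-n/(16\kappa d)}\big\},\qquad \up(n)\le n\exp\big\{-d\,e^{-2n/d}\big\}.
\]
\end{lemma}

\begin{theorem}\label{thm:1}
Under Condition~\ref{con:1}, there is a deterministic convex combination $\bar f$ of $f^{(0)},\ldots,f^{(K)}$ such that Step~1 of Algorithm~\ref{alg:1} satisfies
\[
E\|\widehat f-\bar f\|_2^2\le\frac{16s^2}{L},\qquad E\|\widehat f^{(0)}-f^{(0)}\|_2^2\le\frac{16s^2}{L_0}.
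\]
\end{theorem}

For a function $\ell\ge0$ on the positive integers with $\ell(n_0)>0$, define
\[
\mathcal R(\ell)=\min_{t\ge0}\Big\{t^2+\frac{s^2}{\sum_{k:\,\psi_k\le t}\ell(n_k)}\Big\}.
\]
For $\mathrm{id}(n)=n$, this has the form of the oracle rate in \citet{chak}. If $\psi_k=\psi$ for all $k\ge1$, then $\mathcal R(\ell)$ is within a factor of two of $\min\{\psi^2,s^2/\ell(n_0)\}+s^2/\sum_k\ell(n_k)$. Our main upper bound is the following.

\begin{theorem}\label{thm:2}
Assume Condition~\ref{con:1} and \eqref{eq:sim}.
\begin{itemize}
\item[(i)] Let $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta-64s^2/(\lambda^2L_0)$, the output of Algorithm~\ref{alg:1} satisfies
\[
\dW^2\big(\widehat m,m_G^{(0)}(x)\big)\le2\min(\psi^2,\lambda^2)+\frac{32s^2}{\delta L}.
\]
In particular, the choice $\lambda^2=64s^2/(\delta L_0)$ does not involve $\psi$ and gives, with probability at least $1-2\delta$,
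\[
\dW^2\big(\widehat m,m_G^{(0)}(x)\big)\le\frac{128}{\delta}\Big\{\min\Big(\psi^2,\frac{s^2}{L_0}\Big)+\frac{s^2}L\Big\}.
\]
\item[(ii)] Let $t$ attain the minimum in $\mathcal R(\lo)$. If Algorithm~\ref{alg:1} is run with $\lambda=\infty$ on the samples with $\psi_k\le t$, then
\[
E\,\dW^2\big(\widehat m,m_G^{(0)}(x)\big)\le32\,\mathcal R(\lo).
\]
\end{itemize}
\end{theorem}

To compare with \eqref{eq:old}, fix $p$ and take $\lambda\asymp n_0^{-1/2+\epsilon}$, as \citet{watl} do. By Lemma~\ref{lem:2}, $L$ and $L_0$ are at least constant multiples of $N_+$ and $n_0$. Part~(i) then gives the rate $\min(\psi^2,\lambda^2)+1/N_+$ in probability. Under their conditions $N_+=N$ eventually, and
\[
\min(\psi^2,\lambda^2)\le\lambda\psi,\qquad N^{-1}=o(\lambda N^{-1/2}).
\]
Our rate is therefore never slower than \eqref{eq:old}. With $\psi=0$ and samples of a common size $n$, it replaces $n^{-1+\epsilon}$ by $(Kn)^{-1}$.

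\begin{remark}
A sharper analysis of WaTL itself could not give \eqref{eq:new}. Let $p=1$ and $x=0$. In every population let $X$ be uniform on $(-1,1)$ and let $\nu$ be the point mass at $X^2$, so that $\psi=0$ and $f^{(k)}=1/3$. If $n_k=2$ for $k\ge1$, then $\widetilde f^{(k)}=-X_1^{(k)}X_2^{(k)}$ has mean zero. When $n_0\to\infty$ and $K/n_0\to\infty$, the aggregate of WaTL tends to $0$. For $n_0^{-1/2}\ll\lambda\ll1$, its correction step returns $\widetilde f^{(0)}-\lambda/2$ with probability tending to one. Its squared error is thus of order $\lambda^2\gg1/n_0$, whereas Theorem~\ref{thm:2} gives $1/N$.
\end{remark}

We turn to optimality. Let $\mathcal P$ be the class of all $(K+1)$-tuples of populations that satisfy Condition~\ref{con:1} and \eqref{eq:sim}. Define
\[
\mathfrak M=\inf_{\widehat m}\sup_{\mathcal P}E\,\dW^2\big(\widehat m,m_G^{(0)}(x)\big).
\]
The estimator may use all the data and all the constants that define $\mathcal P$.

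\begin{theorem}\label{thm:3}
Let $\gamma\le1/2$ and $\kappa\gamma\ge2$. There is a constant $c_0>0$, depending only on $p$ and $x$, such that for all $K$, all $n_k$ and all $\psi_k$,
\[
\inf_{\widehat m}\sup_{\mathcal P}P\Big(\dW^2\big(\widehat m,m_G^{(0)}(x)\big)\ge\frac{\gamma}{196}\max\big[\mathcal R(\mathrm{id}),\ \min\{\mathcal R(\up),c_0s^2\}\big]\Big)\ge\frac14 .
\]
\end{theorem}

\begin{corollary}\label{cor:1}
Let $\gamma\le1/2$ and $\kappa\gamma\ge2$.
\begin{itemize}
\item[(i)] With constants depending only on $p,x,\gamma,\kappa,\sigma$,
\[
\mathfrak M\asymp\min_{t\ge0}\Big\{t^2+\Big(\sum_{k:\,\psi_k\le t,\ n_k\ge p+1}n_k\Big)^{-1}\Big\}.
\]
If $\psi_k=\psi$ for all $k\ge1$, this is the rate \eqref{eq:new}.
\item[(ii)] If $n_k\ge16\kappa d\log d$ for $k=0,\ldots,K$, then $\mathfrak M\asymp\mathcal R(\mathrm{id})$, with constants depending only on $\gamma$ and $\kappa$.
\item[(iii)] Let $\psi=0$ and $n_1=\cdots=n_K=n\ge d$. For a constant $C$ depending only on $\kappa$,
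\[
\frac{\gamma}{784}\exp\big\{de^{-2n/d}\big\}\le\liminf_{K\to\infty}\frac{N\mathfrak M}{s^2}\le\limsup_{K\to\infty}\frac{N\mathfrak M}{s^2}\le C\exp\big\{Cde^{-n/(16\kappa d)}\big\}.
\]
\end{itemize}
\end{corollary}

For $d\le n\le\frac14d\log d$, the left side in~(iii) is at least $\gamma e^{\sqrt d}/784$. Hence no estimator can lower the order $d\log d$ in~(ii).

\begin{remark}
The populations in the proof of Theorem~\ref{thm:3} have bounded covariates, responses supported in $[-\sigma,\sigma]$, and a correctly specified regression. For fixed $p$ they satisfy Condition~1 of \citet{watl} with suitable constants, so \eqref{eq:new} is also the minimax rate under those distributional assumptions. The obstruction is a form of Simpson's paradox: variation in slopes and covariate distributions across small sources can imitate a common shift at $x$ exactly.
\end{remark}

Our last result covers the variant of Section~\ref{sec:variant}, whose only tuning parameter is $\lambda$.

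\begin{theorem}\label{thm:4}
Assume Condition~\ref{con:1} and \eqref{eq:sim}, with $p,x,\gamma,\kappa,\sigma$ fixed. Let $n_0\to\infty$ and $\lambda\sqrt{n_0}\to\infty$, while $K$ and $n_1,\ldots,n_K$ vary arbitrarily. If Step~1 of Algorithm~\ref{alg:1} is replaced by \eqref{eq:variant}, then
\[
\dW^2\big(\widehat m,m_G^{(0)}(x)\big)=O_p\big(\min(\psi^2,\lambda^2)+N_+^{-1}\big).
\]
\end{theorem}

\section{Conclusion}
We have found the minimax rate of transfer learning for global Fr\'echet regression in the Wasserstein space, with no restriction on the number or sizes of the sources. A source contributes to the rate as soon as it has $p+1$ observations. It contributes with dimension-free constants once it has order $p\log p$ observations.

Several questions remain. Between the two thresholds, the constants in the exponents of Corollary~\ref{cor:1}(iii) do not match. The necessity of $p\log p$ is proved under Condition~\ref{con:1}, and we do not know whether order $p$ suffices when the sub-Gaussian norms of the covariates are bounded independently of $p$. Theorem~\ref{thm:2}(i) adapts to $\psi$ in probability, whereas the bound in expectation uses the $\psi_k$. We do not treat adaptation to unknown, unequal $\psi_k$, which has an unavoidable cost even for Gaussian means \citep{chak}. Finally, the paper is theoretical, and we have not evaluated the estimators numerically.

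\appendix

\section{Additional Notations}
Let $\Lambda^j$ be the $j$th exterior power of $\mathbb R^d$, with $\Lambda^0=\mathbb R$ and $\Lambda^{d+1}=\{0\}$. It has the orthonormal basis $e_S=e_{i_1}\wedge\cdots\wedge e_{i_j}$, indexed by the sets $S=\{i_1<\cdots<i_j\}\subset\{1,\ldots,d\}$. For $y\in\mathbb R^d$ and $v\in\Lambda^j$ we have $\|y\wedge v\|\le\|y\|\|v\|$. A matrix $M$ induces two operators on $\Lambda^j$:
\begin{align*}
M^{\wedge j}(y_1\wedge\cdots\wedge y_j)&=My_1\wedge\cdots\wedge My_j,\\
D_j(M)(y_1\wedge\cdots\wedge y_j)&=\sum_{i=1}^jy_1\wedge\cdots\wedge My_i\wedge\cdots\wedge y_j .
\end{align*}
The first is multiplicative in $M$ and the second is linear in $M$. Both act on $\Lambda^j\otimes H$ through the first factor.

If $M$ is symmetric with eigenvalues $\mu_i$, the wedge products of an orthonormal eigenbasis diagonalize both operators. The eigenvalues are $\prod_{i\in S}\mu_i$ and $\sum_{i\in S}\mu_i$, respectively. In particular, $D_j$ preserves the order $\preceq$. Taking an eigenbasis that contains $y/\|y\|$ gives
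\begin{equation}\label{eq:rankone}
\begin{gathered}
(I-\eta yy^\T)^{\wedge j}=I-\eta D_j(yy^\T),\qquad D_j(yy^\T)^2=\|y\|^2D_j(yy^\T),\\
y\wedge D_j(yy^\T)v=0\quad\text{for all }v\in\Lambda^j .
\end{gathered}
\end{equation}

For any $d\times d$ matrix $A$ and any $\xi\in\mathbb R^d$,
\begin{align}
\det(I-A)&=\sum_S(-1)^{|S|}\langle e_S,A^{\wedge|S|}e_S\rangle,\label{eq:det}\\
z^\T\adj(I-A)\xi&=\sum_S(-1)^{|S|}\langle z\wedge e_S,\ \xi\wedge A^{\wedge|S|}e_S\rangle.\label{eq:adj}
\end{align}
The first formula is the expansion in principal minors. Both sides of the second are linear in $z$, so it suffices to take $z=e_i$. The left side is then the coefficient of $t$ in $\det(I-A+t\xi e_i^\T)$. Apply \eqref{eq:det} to $A-t\xi e_i^\T$. Only the sets $S\cup\{i\}$ with $i\notin S$ contribute to this coefficient, and they give the right side. By expansion in an orthonormal basis of $H$, \eqref{eq:adj} also holds for $\xi\in H^d$, with both sides in $H$.

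\section{Proof}\label{app:proof}

\subsection{Proof of Lemma~\ref{lem:1}}
\begin{proof}
Put $\tau=\kappa d\gamma$, so that $2\eta\tau=1$ and $\eta\gamma=a$. Put also $q=e^{-an/2}$ and $\Delta=(1+q)^d-1$. Since $(\tr G)^2\le E\|Z\|^4\le\tau\tr G$, Condition~\ref{con:1} and \eqref{eq:rankone} give
\begin{equation}\label{eq:mom}
\tr G\le\tau,\quad E(\|\varepsilon\|_2^2\|Z\|^2)\le\sigma^2\tau,\quad D_j(G)\succeq j\gamma I,\quad E\{D_j(ZZ^\T)^2\}\preceq\tau D_j(G).
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:fbound}
\|f\|_2^2=\|E(z^\T G^{-1}Z\,Y)\|_2^2\le z^\T G^{-1}z\;E\|Y\|_2^2\le s^2 .
\end{equation}

Let $M_t=I-\eta Z_tZ_t^\T$, $A_0=I$ and $A_t=M_t\cdots M_1$. Define
\begin{equation}\label{eq:xi}
\xi_0=0,\qquad \xi_t=M_t\xi_{t-1}+\eta Z_t\varepsilon_t .
\end{equation}
Let $\xi^{[t]}$ be the final value of this recursion when the observations are taken in the order $t+1,\ldots,n,1,\ldots,t$. Thus $A^{[n]}=A_n$ and $\xi^{[n]}=\xi_n$. From $\Phi_t(b)-B=M_t(b-B)+\eta Z_t\varepsilon_t$ we obtain $V^{[t]}=(I-A^{[t]})B+\xi^{[t]}$. Consequently
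\begin{equation}\label{eq:U}
U:=T-Wf=\frac1n\sum_{t=1}^nU_t,\qquad U_t=z^\T\adj(I-A^{[t]})\xi^{[t]} .
\end{equation}
The law of $(U_1,\ldots,U_n)$ is invariant under cyclic shifts.

\emph{Step 1: two recursions.} Fix $S$ with $|S|=j$, and put $v_t=A_t^{\wedge j}e_S$ and $u_t=\xi_t\wedge v_t\in\Lambda^{j+1}\otimes H$. By \eqref{eq:rankone} we have $Z_t\wedge v_t=Z_t\wedge v_{t-1}$, and therefore
\begin{align}
v_t&=\{I-\eta D_j(Z_tZ_t^\T)\}v_{t-1},\label{eq:v}\\
u_t&=\{I-\eta D_{j+1}(Z_tZ_t^\T)\}u_{t-1}+\eta(Z_t\wedge v_{t-1})\varepsilon_t.\label{eq:u}
\end{align}
Write $E_{t-1}$ for expectation given the first $t-1$ observations. By \eqref{eq:mom},
\[
E_{t-1}\|v_t\|^2\le\|v_{t-1}\|^2-(2\eta-\eta^2\tau)\langle v_{t-1},D_j(G)v_{t-1}\rangle\le(1-aj)\|v_{t-1}\|^2 .
\]
Hence $E\|v_t\|^2\le(1-aj)^t$, and $\rms{v_n}\le q^j$.

If $j=d$, then $u_t=0$. Otherwise write $u_t=u_{t-1}+\eta w_t$. Since $E(Z\varepsilon)=0$, we have $E_{t-1}w_t=-D_{j+1}(G)u_{t-1}$. By \eqref{eq:mom},
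\[
E_{t-1}\|w_t\|^2\le2\tau\langle u_{t-1},D_{j+1}(G)u_{t-1}\rangle+2\sigma^2\tau\|v_{t-1}\|^2 .
\]
Using $2\eta\tau=1$, we get
\[
E_{t-1}\|u_t\|^2\le\{1-a(j+1)\}\|u_{t-1}\|^2+\eta\sigma^2\|v_{t-1}\|^2 .
\]
Now $0\le1-a(j+1)\le(1-a)(1-aj)$ and $1-aj\ge1/2$. Iterating from $u_0=0$ yields
\[
E\|u_n\|^2\le\eta\sigma^2(1-aj)^{n-1}\sum_{t=1}^n(1-a)^{n-t}\le\frac{2\sigma^2}{\gamma}q^{2j}.
\]
The terms with $S=\emptyset$ in \eqref{eq:det} and \eqref{eq:adj} are $1$ and $z^\T\xi_n$. Applying Minkowski's inequality to the other terms, and using $\sum_{j\ge1}\binom djq^j=\Delta$, gives
\begin{equation}\label{eq:rem}
\rms{W-1}\le\Delta,\qquad \rms{U_t-z^\T\xi^{[t]}}\le\sqrt2\,s\Delta .
\end{equation}
The second bound is obtained for $t=n$ and holds for all $t$ by relabeling the sample. In particular, $\rms{W-EW}\le\Delta\le r(n)$.

\emph{Step 2: the means.} By \eqref{eq:u} and $E(Z\varepsilon)=0$, we have $Eu_t=\{I-\eta D_{j+1}(G)\}Eu_{t-1}$. Thus $Eu_n=0$ for every $S$. By \eqref{eq:adj} and \eqref{eq:U}, $EU=0$, which says that $E(T)=E(W)f$.

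Let $g_1,\ldots,g_d$ be the eigenvalues of $G$. By \eqref{eq:det} and \eqref{eq:v},
\[
E(W)=\sum_{j=0}^d(-1)^j\tr\big[\{I-\eta D_j(G)\}^n\big]=\sum_S(-1)^{|S|}\Big(1-\eta\sum_{i\in S}g_i\Big)^n .
\]
Here $\eta g_i\ge a$ and $\sum_i\eta g_i\le1/2$. By inclusion and exclusion, $E(W)$ is the probability of collecting all $d$ coupons in $n$ draws when coupon $i$ has probability $\eta g_i$. Discarding each copy of coupon $i$ independently with probability $1-a/(\eta g_i)$ can only lower this probability. Hence $\rho(n,a)\le E(W)\le1$.

\emph{Step 3: the leading term.} Let $C_t$ be the $d\times d$ matrix of expected inner products between the coordinates of $\xi_t$. We have $E\xi_t=0$ and $E(M_t^2)\preceq I-\eta G$. As $\xi_{t-1}$ is centered and independent of $(Z_t,\varepsilon_t)$,
\[
C_t=E(M_tC_{t-1}M_t)+\eta^2E(\|\varepsilon\|_2^2ZZ^\T).
\]
If $C_{t-1}\preceq\eta\sigma^2I$, then $C_t\preceq\eta\sigma^2(I-\eta G)+\eta^2\sigma^2G=\eta\sigma^2I$. So this bound holds for all $t$. Note that $\eta\sigma^2\|z\|^2=as^2$ and $0\preceq I-\eta G\preceq(1-a)I$. For $t\ge t'$ it follows that
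\[
|E\langle z^\T\xi_t,z^\T\xi_{t'}\rangle|=|z^\T(I-\eta G)^{t-t'}C_{t'}z|\le as^2(1-a)^{t-t'} .
\]
Let $\mathcal J=\{t:n/2<t\le n\}$ and $m=|\mathcal J|\ge n/2$. Summing the last bound over $t,t'\in\mathcal J$ gives
\begin{equation}\label{eq:avg}
\rms{\frac1m\sum_{t\in\mathcal J}z^\T\xi_t}^2\le\frac{2s^2}{m}\le\frac{4s^2}n .
\end{equation}

Next, $\xi^{[t]}=\xi_t+A_t\xi_t'$, where $\xi_t'$ results from running \eqref{eq:xi} on observations $t+1,\ldots,n$. It is independent of $A_t$ and has the law of $\xi_{n-t}$. Also $E\|A_t^\T z\|^2\le(1-a)^t\|z\|^2$, because the factors of $A_t$ are independent and $E(M_t^2)\preceq(1-a)I$. For $t\in\mathcal J$ we therefore have
\begin{equation}\label{eq:wrap}
\rms{z^\T\xi^{[t]}-z^\T\xi_t}^2\le\eta\sigma^2E\|A_t^\T z\|^2\le as^2e^{-an/2}\le\frac{s^2}n .
\end{equation}

\emph{Step 4: conclusion.} The variable $U$ is the average, over the $n$ cyclic translates $\mathcal J'$ of $\mathcal J$, of the variables $m^{-1}\sum_{t\in\mathcal J'}U_t$. These all have the same law. By Minkowski's inequality and \eqref{eq:rem}--\eqref{eq:wrap},
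\[
\rms{U}\le\rms{\frac1m\sum_{t\in\mathcal J}U_t}\le s\big(3n^{-1/2}+\sqrt2\,\Delta\big).
\]
Finally, $T-ET=U+(W-EW)f$. With \eqref{eq:fbound}, this gives
\[
\rms{T-ET}\le s\{3n^{-1/2}+(1+\sqrt2)\Delta\}\le3s\,r(n).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:2}}
\begin{proof}
Fewer than $d$ draws cannot contain $d$ coupons, which proves the first claim. Let $n\ge d$.

Multinomial counts $m_1,\ldots,m_d$ are negatively associated \citep{joag}, and so $P(\min_jm_j\ge1)\le\prod_jP(m_j\ge1)$. Since $1-1/d\ge e^{-2/d}$,
\[
\rho(n,1/d)\le\{1-(1-1/d)^n\}^d\le\exp(-de^{-2n/d}).
\]
This is the bound on $\up(n)$.

For $\lo(n)$, put $y=de^{-an/8}=de^{-n/(16\kappa d)}$ and $q=e^{-an/2}$. Then $(1+q)^d-1\le dqe^{dq}\le dqe^y$. Using $n=2\kappa d\cdot an$,
\[
\sqrt n\,dq=\sqrt{2\kappa}\,y^{3/2}\sqrt{an}\,e^{-5an/16}\le\sqrt{2\kappa}\,e^y .
\]
Therefore
\begin{equation}\label{eq:r}
\sqrt n\,r(n)\le(1+\sqrt{2\kappa})e^{2y}.
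\end{equation}

It remains to bound $\rho(n,a)$ from below. If $an<8$, then $d\le ey$, and
\[
\rho(n,a)\ge\rho(d,a)=d!\,a^d\ge(2e\kappa)^{-d}\ge\exp\{-e\log(2e\kappa)\,y\}.
\]
If $an\ge8$, let the number of draws be Poisson with mean $n/8$. The coupon counts are then independent, and all are positive with probability $(1-e^{-an/8})^d\ge e^{-2y}$. By Chernoff's bound, the number of draws exceeds $n$ with probability at most $(e/8)^n\le e^{-n}$. Since $n\ge16d\ge2y+1$,
\[
\rho(n,a)\ge e^{-2y}-e^{-n}\ge\tfrac12e^{-2y}.
\]
Combining either case with \eqref{eq:r} gives $\lo(n)\ge C^{-1}ne^{-Cy}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}
\begin{proof}
Let $T_*=\sum_k\alpha_kT_k$, $W_*=\sum_k\alpha_kW_k$ and $w=E(W_*)$. By Lemma~\ref{lem:1}, $w\ge\sum_k\alpha_k\rho(n_k,a)=L>0$. Define the convex combination
\[
\bar f=\frac1w\sum_{k=0}^K\alpha_kE(W_k)f^{(k)} .
\]
Then $E(T_*)=w\bar f$, and $\|\bar f\|_2\le s$ by \eqref{eq:fbound}. The samples are independent and $\sum_k\alpha_k^2r(n_k)^2=L$, so
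\[
\rms{T_*-w\bar f}\le3s\sqrt L,\qquad \rms{W_*-w}\le\sqrt L .
\]
As $w\ge L$, we have $|\max(W_*,L)-w|\le|W_*-w|$. Hence
\[
\|\widehat f-\bar f\|_2=\frac{\|T_*-\max(W_*,L)\bar f\|_2}{\max(W_*,L)}\le\frac{\|T_*-w\bar f\|_2+s|W_*-w|}{L}.
\]
Minkowski's inequality gives $E\|\widehat f-\bar f\|_2^2\le16s^2/L$. The second claim is the case $K=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:2}}
\begin{proof}
The objective in Step~2 is strictly convex. Its subgradient condition shows that $\widehat f_0=\widehat f$ if $\|\widehat f-\widehat f^{(0)}\|_2\le\lambda/2$, and that otherwise
\[
\widehat f_0=\widehat f^{(0)}+\frac\lambda2\,\frac{\widehat f-\widehat f^{(0)}}{\|\widehat f-\widehat f^{(0)}\|_2}.
\]
Thus $\widehat f_0$ is the projection of $\widehat f$ onto the closed ball with center $\widehat f^{(0)}$ and radius $\lambda/2$.

Let $\mathcal E$ be the event that $f^{(0)}$ lies in this ball. The ball has diameter $\lambda$, and projections onto closed convex sets are $1$-Lipschitz. Moreover $\|\bar f-f^{(0)}\|_2\le\psi$. By \eqref{eq:proj}, on $\mathcal E$,
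\begin{equation}\label{eq:clip}
\dW\big(\widehat m,m_G^{(0)}(x)\big)\le\min\{\lambda,\|\widehat f-f^{(0)}\|_2\}\le\min(\lambda,\psi)+\|\widehat f-\bar f\|_2 .
\end{equation}
Theorem~\ref{thm:1} and Markov's inequality give $P(\mathcal E^c)\le64s^2/(\lambda^2L_0)$. They also give $\|\widehat f-\bar f\|_2^2\le16s^2/(\delta L)$ with probability at least $1-\delta$. This proves~(i).

For~(ii), apply Theorem~\ref{thm:1} to the samples with $\psi_k\le t$. Then $\|\bar f-f^{(0)}\|_2\le t$, and
\[
E\,\dW^2\big(\widehat m,m_G^{(0)}(x)\big)\le E\|\widehat f-f^{(0)}\|_2^2\le2t^2+\frac{32s^2}{\sum_{k:\,\psi_k\le t}\lo(n_k)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:3}}
We use Le Cam's method with two mixtures \citep[Chapter~2]{tsybakov}. We first describe a family of populations, and then construct mixtures that coincide on every sample whose covariates fail to span $\mathbb R^d$.

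Let $O$ be a $d\times d$ orthogonal matrix whose first column has all entries $d^{-1/2}$, and let $(1,x_j^\T)$, $j=1,\ldots,d$, be the rows of $\sqrt d\,O$. Choose $b\in[1,\sqrt2]$ with $b+x_j^\T x\ne0$ for all $j$. Put
\[
z_j=(1,bx_j^\T)^\T,\qquad y_j=(1,x_j^\T/b)^\T,\qquad \omega=z/\|z\| .
\]
Then
\begin{equation}\label{eq:design}
\|z_j\|^2\le2d,\qquad I\preceq\frac1d\sum_{j=1}^dz_jz_j^\T\preceq2I,\qquad y_j^\T z_i=0\ \ (i\ne j),\qquad y_j^\T\omega\ne0 .
\end{equation}

For a probability vector $\pi$ and $\beta\in\mathbb R^d$, define a function on $\Omega=\{z_1,\ldots,z_d\}\times\{-1,1\}$ by
\[
P_{\pi,\beta}(z_j,\zeta)=\pi_j(1+\zeta z_j^\T\beta)/2 .
\]
Call $(\pi,\beta)$ \emph{admissible} if $\pi_j\ge1/(2d)$ and $|z_j^\T\beta|\le1/2$ for all $j$. In that case draw $(Z,\zeta)$ from $P_{\pi,\beta}$, and let the response have quantile function
\[
Y(u)=\frac\sigma2(\zeta+2u-1).
\]
Thus $\nu$ is uniform on $[0,\sigma]$ or on $[-\sigma,0]$. The conditional mean of $Y$ is linear in $Z$, so
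\begin{equation}\label{eq:fbeta}
f(u)=\frac\sigma2\big(\|z\|\,\omega^\T\beta+2u-1\big),
\end{equation}
which is itself a quantile function. We have $G\succeq I/2$, $\|Z\|^2\le2d$, $\|Y\|_2\le\sigma$ and $\|\varepsilon\|_2\le\sigma$. Hence Condition~\ref{con:1} holds when $\gamma\le1/2$ and $\kappa\gamma\ge2$.

For two laws on $\{-1,1\}$ with means $\mu',\mu\in[-1/2,1/2]$, the Kullback--Leibler divergence is at most the $\chi^2$ divergence, so
\begin{equation}\label{eq:kl}
\mathrm{kl}(\mu',\mu)\le\frac{(\mu'-\mu)^2}{1-\mu^2}\le\frac43(\mu'-\mu)^2 .
\end{equation}
Let $\pi^0$ be the uniform vector. If $h^2\le1/(8d)$, then $(\pi^0,h\omega)$ is admissible, and \eqref{eq:design} and \eqref{eq:kl} give
\begin{equation}\label{eq:plain}
\KL\big(P_{\pi^0,h\omega}^{\otimes n}\,\big\|\,P_{\pi^0,0}^{\otimes n}\big)\le3nh^2 .
\end{equation}
The following lemma replaces $n$ by $\up(n)$ in this bound.

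\begin{lemma}\label{lem:3}
There is $h_0>0$, depending only on $p$ and $x$, with the following property. For every $n\ge1$ and $0<h\le h_0$, there are finite mixtures $Q$ and $Q'$ of admissible laws $P_{\pi,\beta}^{\otimes n}$ such that $\omega^\T\beta=0$ in every component of $Q$, $\omega^\T\beta=h$ in every component of $Q'$, and
\[
\KL(Q'\,\|\,Q)\le6h^2\,\up(n).
\]
In particular, $Q'=Q$ if $n\le p$.
\end{lemma}

\subsubsection{Proof of Lemma~\ref{lem:3}}
\begin{proof}
If $n\ge d\log(2d)$, then $\rho(n,1/d)\ge1-de^{-n/d}\ge1/2$, and \eqref{eq:plain} proves the claim for $h^2\le1/(8d)$. Only finitely many $n$ remain. It is therefore enough to fix $n$ and prove the claim for all sufficiently small $h$.

Let $\mathcal C\subset\Omega^n$ be the event that each of $z_1,\ldots,z_d$ occurs in the sample, and put
\[
\mathcal I(\pi)=E_\pi\Big\{1_{\mathcal C}\sum_{t=1}^n(\omega^\T Z_t)^2\Big\}.
\]
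If $n<d$, then $\mathcal I$ vanishes identically. Otherwise, under $\pi^0$ each $Z_t$ is uniform given $\mathcal C$, by symmetry. In that case $\mathcal I(\pi^0)\le2\up(n)$ by \eqref{eq:design}, and $\up(n)>0$. In both cases there is a relatively open neighborhood $\mathcal N$ of $\pi^0$ in the simplex on which $\min_j\pi_j>1/(2d)$ and $\mathcal I(\pi)\le3\up(n)$. Define
\[
\mathcal B=\{\beta:\omega^\T\beta=0,\ \max_j|z_j^\T\beta|<1/2\},\qquad
\mathcal V=\mathrm{span}\{P_{\pi,\beta}^{\otimes n}:\pi\in\mathcal N,\ \beta\in\mathcal B\}.
\]
Here $\mathcal V$ is a subspace of the finite-dimensional space $\mathbb R^{\Omega^n}$. We claim that
\begin{equation}\label{eq:span}
1_{\mathcal C^c}\,P_{\pi,\beta}^{\otimes n}\in\mathcal V\qquad\text{for every $\pi$ and every $\beta\in\mathbb R^d$.}
\end{equation}

For a vector $m=(m_1,\ldots,m_d)$ of nonnegative integers with sum $n$, let $\chi_{m,\beta}$ be the following function on $\Omega^n$. It equals $\prod_t\{(1+\zeta_tZ_t^\T\beta)/2\}$ if each $z_j$ occurs exactly $m_j$ times, and it equals zero otherwise. Then
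\[
P_{\pi,\beta}^{\otimes n}=\sum_m\pi_1^{m_1}\cdots\pi_d^{m_d}\,\chi_{m,\beta}.
\]
Let $\phi\in\mathcal V^\perp$ and $\beta\in\mathcal B$. The homogeneous polynomial $\pi\mapsto\langle\phi,P_{\pi,\beta}^{\otimes n}\rangle$ vanishes on $\mathcal N$, and hence on an open cone in $\mathbb R^d$. All its coefficients $\langle\phi,\chi_{m,\beta}\rangle$ are therefore zero. These coefficients are polynomials in $\beta$, and $\mathcal B$ is a nonempty open subset of $\omega^\perp$. Thus $\chi_{m,\beta}\in\mathcal V$ for all $m$ and all $\beta\in\omega^\perp$.

Now let $\beta\in\mathbb R^d$ be arbitrary, and suppose that $m_j=0$ for some $j$. By \eqref{eq:design}, the vector
\[
\beta'=\beta-\frac{\omega^\T\beta}{\omega^\T y_j}\,y_j
\]
lies in $\omega^\perp$ and satisfies $z_i^\T\beta'=z_i^\T\beta$ for all $i\ne j$. Hence $\chi_{m,\beta}=\chi_{m,\beta'}\in\mathcal V$. Summing over the $m$ with a zero entry proves \eqref{eq:span}.

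Choose a basis $P_{\pi^i,\beta^i}^{\otimes n}$, $i=1,\ldots,J$, of $\mathcal V$ with $\pi^i\in\mathcal N$ and $\beta^i\in\mathcal B$. For small $h$, all the pairs $(\pi^i,\beta^i+h\omega)$ are admissible. Put
\[
P_{i,h}=P_{\pi^i,\beta^i+h\omega}^{\otimes n},\qquad R_h=\frac1J\sum_{i=1}^JP_{i,h},\qquad Q'=R_h,\qquad Q=R_0+1_{\mathcal C^c}(R_h-R_0).
\]
By \eqref{eq:span}, $Q\in\mathcal V$. The law of the covariates does not depend on $h$, so $R_h(\mathcal C^c)=R_0(\mathcal C^c)$ and $Q$ has total mass one. Its coordinates in the basis $(P_{i,0})_i$ therefore sum to one. They tend to $1/J$ as $h\to0$, and so they are positive for small $h$. Thus $Q$ is a mixture of the required kind.

Finally, $Q=Q'$ on $\mathcal C^c$ and $Q=R_0$ on $\mathcal C$. By the log-sum inequality,
\[
\KL(Q'\,\|\,Q)=\sum_{\mathcal C}R_h\log\frac{R_h}{R_0}\le\frac1J\sum_{i=1}^J\sum_{\mathcal C}P_{i,h}\log\frac{P_{i,h}}{P_{i,0}} .
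\]
The event $\mathcal C$ depends only on the covariates. Summing over the signs first and using \eqref{eq:kl}, the $i$th inner sum is at most $\frac43h^2\mathcal I(\pi^i)\le4h^2\up(n)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:3} Given Lemma~\ref{lem:3}}
\begin{proof}
Put $c_0=h_0^2$. We treat the two terms of the maximum together, by letting $(\ell,R)$ be either $(\mathrm{id},\mathcal R(\mathrm{id}))$ or $(\up,\min\{\mathcal R(\up),c_0s^2\})$. Define
\[
\vartheta=\frac{\sqrt{\gamma R}}{7},\qquad h=\frac{2\vartheta}{\sigma\|z\|},\qquad \mathcal A=\{0\le k\le K:\psi_k\le\vartheta\}.
\]
Then $0\in\mathcal A$ and $h^2=4R/(49s^2)$. By the definition of $\mathcal R$,
\[
R\le\mathcal R(\ell)\le\vartheta^2+\frac{s^2}{\sum_{k\in\mathcal A}\ell(n_k)} .
\]
Since $\vartheta^2\le R/49$, it follows that
\begin{equation}\label{eq:budget}
h^2\sum_{k\in\mathcal A}\ell(n_k)\le\frac1{12}.
\end{equation}

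For $k\in\mathcal A$ we choose two laws $Q_k$ and $Q_k'$ for sample $k$. In the first case $R\le s^2/n_0\le s^2/d$, so $h^2\le1/(8d)$, and we take the two laws in \eqref{eq:plain}. In the second case $h\le h_0$, and we take the mixtures of Lemma~\ref{lem:3}. In both cases $\KL(Q_k'\|Q_k)\le6h^2\ell(n_k)$. For $k\notin\mathcal A$ let $Q_k=Q_k'=P_{\pi^0,0}^{\otimes n_k}$.

The products $\mathbb Q=\bigotimes_kQ_k$ and $\mathbb Q'=\bigotimes_kQ_k'$ are finite mixtures of laws generated by members of $\mathcal P$. Indeed, by \eqref{eq:fbeta}, all discrepancies vanish in each component of $\mathbb Q$. In each component of $\mathbb Q'$, they vanish for $k\in\mathcal A$ and equal $\vartheta<\psi_k$ for $k\notin\mathcal A$. The estimand takes a single value $\mu$ on the components of $\mathbb Q$ and a single value $\mu'$ on those of $\mathbb Q'$, and $\dW(\mu,\mu')=\vartheta$.

By \eqref{eq:budget}, $\KL(\mathbb Q'\|\mathbb Q)\le1/2$. Pinsker's inequality bounds the total variation distance by $1/2$. For any estimator, the events $\{\dW(\widehat m,\mu)<\vartheta/2\}$ and $\{\dW(\widehat m,\mu')<\vartheta/2\}$ are disjoint. Hence
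\[
\mathbb Q\{\dW(\widehat m,\mu)\ge\vartheta/2\}+\mathbb Q'\{\dW(\widehat m,\mu')\ge\vartheta/2\}\ge\frac12 .
\]
Under some component of one of the two mixtures, the squared error is therefore at least $\vartheta^2/4=\gamma R/196$ with probability at least $1/4$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:1}}
\begin{proof}
Theorems~\ref{thm:2}(ii) and~\ref{thm:3} give
\begin{equation}\label{eq:sandwich}
\frac\gamma{784}\max\big[\mathcal R(\mathrm{id}),\ \min\{\mathcal R(\up),c_0s^2\}\big]\le\mathfrak M\le32\,\mathcal R(\lo).
\end{equation}
If $\ell(n_k)\ge c\,\ell'(n_k)$ for all $k$, with $0<c\le1$, then $\mathcal R(\ell)\le\mathcal R(\ell')/c$.

For~(i), let $\ell_+(n)=n1_{\{n\ge d\}}$. By Lemma~\ref{lem:2}, $\lo\ge C^{-1}e^{-Cd}\ell_+$ and $\up\le\ell_+$. Since $\mathcal R(\ell_+)\le s^2$, we have $\min\{\mathcal R(\up),c_0s^2\}\ge\min(1,c_0)\mathcal R(\ell_+)$. Thus \eqref{eq:sandwich} yields $\mathfrak M\asymp\mathcal R(\ell_+)$.

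For~(ii), $de^{-n_k/(16\kappa d)}\le1$, so $\lo(n_k)\ge C^{-1}e^{-C}n_k$ for all $k$. Now apply \eqref{eq:sandwich}.

For~(iii), $\mathcal R(\ell)=s^2/\{\ell(n_0)+K\ell(n)\}$ for $\ell\in\{\lo,\up\}$. This tends to zero as $K\to\infty$, so the term $c_0s^2$ is eventually inactive. Moreover $N\mathcal R(\ell)/s^2\to n/\ell(n)$, and Lemma~\ref{lem:2} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:4}}
\begin{proof}
Constants in this proof depend only on $p,x,\gamma,\kappa,\sigma$. Samples of size at most $p$ have singular $\widehat\Sigma_k$ and do not enter \eqref{eq:variant}. Consider a sample of size $n\ge d$, with $n\times d$ design matrix $\mathbf Z$ and residual vector $\boldsymbol\varepsilon=(\varepsilon_t)_{t\le n}\in H^n$. Put $\widehat G=\mathbf Z^\T\mathbf Z/n$ and
\[
W'=\det\widehat G=\det\widehat\Sigma,\qquad U'=z^\T\adj(\widehat G)\mathbf Z^\T\boldsymbol\varepsilon/n .
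\]
Cramer's rule and the Cauchy--Binet formula give
\[
W'=n^{-d}\sum_S\det(\mathbf Z_S)^2,\qquad U'=n^{-d}\sum_S\det(\mathbf Z_S)\,z^\T\adj(\mathbf Z_S)\boldsymbol\varepsilon_S,
\]
where $S$ runs over the sets of $d$ rows. In particular $U'=0$ if $W'=0$, and otherwise $U'=W'(\widetilde f-f)$.

For independent copies $(u_t,v_t)$ of a pair of square-integrable vectors in $\mathbb R^d$, expanding both determinants gives
\[
E\{\det(u_1,\ldots,u_d)\det(v_1,\ldots,v_d)\}=d!\det E(u_1v_1^\T).
\]
Hence $E\det(\mathbf Z_S)^2=d!\det G$. The $i$th coordinate of $\adj(\mathbf Z_S)\boldsymbol\varepsilon_S$ is the determinant of $\mathbf Z_S$ with column $i$ replaced by $\boldsymbol\varepsilon_S$. The same identity, applied to each coordinate in $H$, gives $E(U')=0$, because $E(Z\varepsilon)=0$ produces a zero column.

Both $W'$ and $U'$ are U-statistics of order $d$, multiplied by $\binom ndn^{-d}\in[d^{-d},1]$. By Hadamard's inequality, their kernels are bounded in norm by
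\[
\prod_{t\in S}\|Z_t\|^2\qquad\text{and}\qquad C\sum_{t\in S}\|\varepsilon_t\|_2\|Z_t\|\prod_{t'\in S\setminus\{t\}}\|Z_{t'}\|^2 .
\]
These have bounded second moments under Condition~\ref{con:1}. The variance of a U-statistic of order $d$ is at most $d/n$ times that of its kernel \citep{hoeffding}, and this extends to $H$ by summing over coordinates. Thus
\[
E(W')\ge c>0,\qquad \rms{W'-EW'}^2\le C/n,\qquad \rms{U'}^2\le C/n .
\]

With sums over the samples of size at least $d$, let $\bar f=\sum_kn_kE(W_k')f^{(k)}/\sum_kn_kE(W'_k)$. Then $\|\bar f-f^{(0)}\|_2\le\psi$, and whenever the denominator below is positive,
\[
\widehat f-\bar f=\frac{\sum_kn_k\{U_k'+(W_k'-EW_k')(f^{(k)}-\bar f)\}}{\sum_kn_kW_k'} .
\]
The numerator is a sum of independent centered terms. By \eqref{eq:fbound}, its second moment is at most $CN_+$. The denominator has mean at least $cN_+$ and variance at most $CN_+$. Since $N_+\ge n_0\to\infty$, we obtain $\|\widehat f-\bar f\|_2=O_p(N_+^{-1/2})$.

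The case $K=0$ gives $\|\widehat f^{(0)}-f^{(0)}\|_2=O_p(n_0^{-1/2})$. The event $\mathcal E$ in the proof of Theorem~\ref{thm:2} therefore has probability tending to one, and \eqref{eq:clip} gives the result.
\end{proof}

\subsection{Proof of the Claim in Remark~\ref{rem:1}}\label{app:rem}
\begin{proof}
Suppose that $X$ has sub-Gaussian norm at most $\sigma_2$, that $\|\theta\|\le R_1$ and $\Sigma\succeq R_2I$, and that $\nu$ is supported in $[-R_0,R_0]$. For $v=(v_0,v_1^\T)^\T$ we have $v^\T Gv=(v_0+\theta^\T v_1)^2+v_1^\T\Sigma v_1$ and
\[
\|v\|^2\le2(v_0+\theta^\T v_1)^2+(2R_1^2+1)\|v_1\|^2 .
\]
Hence $G\succeq\gamma I$ with $\gamma=\min\{1/2,R_2/(2R_1^2+1)\}$.

Sub-Gaussianity and the Cauchy--Schwarz inequality give
\[
E\{(u^\T Z)^2(v^\T Z)^2\}\le C_1\|u\|^2\|v\|^2,
\]
where $C_1\ge1$ depends only on $\sigma_2$. Summing over the coordinate vectors $u$ yields $E\{\|Z\|^2(v^\T Z)^2\}\le C_1d\,v^\T Gv/\gamma$. So we may take $\kappa=C_1/\gamma^2$.

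Next, $\gamma\|B\|^2\le E\|Z^\T B\|_2^2\le E\|Y\|_2^2\le R_0^2$. Expanding $B$ in an orthonormal basis of $H$ gives $E\{\|Z^\T B\|_2^2(v^\T Z)^2\}\le C_1\|B\|^2\|v\|^2$. Since $\|\varepsilon\|_2^2\le2R_0^2+2\|Z^\T B\|_2^2$,
\[
E\{\|\varepsilon\|_2^2(v^\T Z)^2\}\le2R_0^2(1+\kappa)\,v^\T Gv .
\]
Thus Condition~\ref{con:1} holds with $\sigma^2=2R_0^2(1+\kappa)$.
\end{proof}

\end{document}
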